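# The Hardest Distribution of Given Variance in the Location-Parameter Classification Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

An observation is to be assigned to one of $n$ equally spaced translates of a known distribution. We ask which distribution of given variance has the largest minimax risk. For $n\le4$, a uniform distribution on consecutive lattice points is the hardest of its variance. This fails for every $n\ge5$, but the advantage over blind guessing is always at least $\sqrt{108/125}$ times the uniform value, and the constant is best possible. When $n$ and the standard deviation grow in proportion, the exact asymptotics and a least favorable density are found. The proofs rest on a sharp minimax risk inequality in terms of a collision probability.

## 1 Introduction

Let $\mu$ be a probability distribution on the line, and let $\mu_i$ be its translate by $(i-1)d$, where $d>0$ and $i=1,\dots,n$. A statistician sees one observation from one of the $\mu_i$ and must name $i$. The minimax risk is $1-C_n^*$, where $C_n^*$ is the largest probability of a correct answer that can be secured under all $n$ hypotheses at once.

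For instance, a transmitter may send one of $n$ equally spaced voltage levels through additive noise, and the receiver must be reliable whichever level is sent. The receiver can be adapted to the noise, but the guarantee is to depend only on the noise power.

Hill and Tong [4] bounded $C_n^*$ in terms of the tail concentration of $\mu$. Allaart [1] proved their conjecture that the same sharp bound holds for the Lévy concentration. Combining this with an inequality of Lévy [7], he obtained a bound in terms of the variance $\sigma^2$ ([1], Corollary 3.4). However, his inequality is extremal for exponential distributions and Lévy's for uniform ones. This suggests the question studied here: *which distribution of given variance is really the hardest to classify?*

For the average risk under two equally likely hypotheses, Shamai and Verdú [9] showed that the answer is a uniform lattice distribution or a mixture of two of them. The same holds for $n$ equally likely hypotheses (Remark 4.5). For the minimax risk, the answer turns out to depend on $n$. Let $K_n$ be the largest constant such that

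$$C_n^*\ \ge\ \frac1n+\frac{n-1}{n}\cdot\frac{K_n\,d}{\sqrt{d^2+12\sigma^2}}\tag{1}$$

for all $d$ and all atomless $\mu$. Uniform distributions correspond to the constant 1. The first main result is that

$$K_2=K_3=K_4=1,\qquad \sqrt{108/125}\le K_n<1\quad(n\ge5),\qquad \lim_{n\to\infty}K_n=\sqrt{108/125}=0.929\ldots$$

Here $108/125$ is the Hodges–Lehmann bound [5] for the efficiency of the Wilcoxon test. For comparison, when $n$ is fixed and $\sigma/d\to\infty$, the variance bound of [1] has the form (1) with constant $1/2$.

The second main result, Theorem 6.1, solves the problem asymptotically when $\sigma$ is proportional to the range $nd$ of the locations. The least favorable densities form an explicit family running from the uniform density to a parabola.

Section 2 reduces the problem to distributions on the integers. Section 3 proves a bound in terms of a collision probability, attained for all values of its parameters. Section 4 deduces the variance bounds for general $n$, including the exact answer for $\sigma\le d/2$. Section 5 treats $n\le4$, and Section 6 treats large $n$.

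## 2 Notation and basic tools

Throughout, $n\ge2$, $\mu_i(A)=\mu(A-(i-1)d)$, and $\sigma_\mu^2$ is the variance of $\mu$. For a prior $w=(w_1,\dots,w_n)$, put

$$C_n^*(\mu,d)=\sup\min_i\mu_i(A_i),\qquad V(w,\mu)=\sup\sum_iw_i\mu_i(A_i),$$

where the suprema are over Borel partitions $(A_i)_{i=1}^n$ of $\mathbb R$. The *advantage* over blind guessing is

$$h_n(\mu,d)=\frac{nC_n^*(\mu,d)-1}{n-1}.$$

**Proposition 2.1** [Dvoretzky, Wald and Wolfowitz (1951)]. *For atomless $\mu$, the vectors $(\mu_i(A_i))_{i=1}^n$ form a compact convex set.*

By the minimax theorem, it follows that $C_n^*(\mu,d)=\min_wV(w,\mu)$ for atomless $\mu$.

For a probability distribution $p=(p_j)$ on $\mathbb Z$, the spacing is always taken to be 1. We write

$$V(w,p)=\sum_j\max_iw_ip_{j-i+1},\qquad C(p)=\min_wV(w,p),\qquad h(p)=\frac{nC(p)-1}{n-1},$$

and $\sigma^2(p)$ for the variance. Then $1-C(p)$ is the minimax risk among randomized rules. In this setting Allaart's theorem reads as follows.

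**Proposition 2.2** [Allaart (1998), Theorem 4.3]. *If $\lambda=\max_jp_j$, then $C(p)\ge\big[\sum_{i=0}^{n-1}(1-\lambda)^i\big]^{-1}$. In particular, $C(p)\ge\lambda$.*

Let $Z$ have law $\mu$, let $\nu$ be the law of $Z\bmod d$ on $[0,d)$, and let

$$p^s_j=P(Z=s+jd\mid Z\bmod d=s).$$

The following reduction to lattices is in the spirit of [9].

**Lemma 2.3** *We have $V(w,\mu)=\int V(w,p^s)\,d\nu(s)$ and $d^2\int\sigma^2(p^s)\,d\nu(s)\le\sigma_\mu^2$. If $\mu$ is atomless, then*

$$C_n^*(\mu,d)\ge\int C(p^s)\,d\nu(s).$$

**Proof:** In the coordinates $(s,j)$, the measure $\mu_i$ has density $p^s_{j-i+1}$ with respect to the product of $\nu$ and counting measure. This gives the formula for $V$, and minimizing over $w$ gives the last claim. The variance inequality follows from the conditional variance formula. □

Since $|C(p)-C(p')|\le\|p-p'\|_1$, all our lower bounds for $C(p)$ extend by truncation from finitely supported $p$ to general $p$. In the proofs, $p$ will therefore have finite support.

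The *histogram* of $p$ is the density equal to $p_j$ on $(j-\frac12,j+\frac12)$. Its variance is $\sigma^2(p)+\frac1{12}$. Two classical inequalities will be applied to it.

**Proposition 2.4** *Let $f$ be a density with distribution function $F$ and variance $\sigma^2$.*

*(i)* [Hodges and Lehmann (1956)] *$\sqrt{12}\,\sigma\int f^2\ge\sqrt{108/125}$, with equality for $f(x)=\frac34(1-x^2)^+$.*

*(ii)* [Plackett (1947)] *$6\int F(1-F)\,dx\le\sqrt{12}\,\sigma$.*

Upper bounds for $C_n^*$ will come from the next lemma.

**Lemma 2.5** *Let $\mu$ have a log-concave density $f$ with compact support. Let $F^{-1}$ be the inverse of its distribution function $F$ on that support, and put $D(u)=F(F^{-1}(u)+d)-u$. Then there are $u_0,\dots,u_n\in[0,1]$, with $u_0=0$ and $u_n=1$, such that*

$$C_n^*(\mu,d)\le u_i-u_{i-1}+D(u_i),\qquad i=1,\dots,n.$$

**Proof:** Take an optimal partition, let $E_i=A_1\cup\dots\cup A_i$, and put $u_i=\mu_{i+1}(E_i)$ for $i<n$. The likelihood ratio $f(x)/f(x-d)$ is nonincreasing, so the Neyman–Pearson lemma gives $\mu_i(E_i)\le u_i+D(u_i)$. This also holds for $i=n$. Now subtract $\mu_i(E_{i-1})=u_{i-1}$. □

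## 3 The collision probability

Let $\kappa(p)=\sum_jp_j^2$, and define

$$\kappa(\mu,d)=\int\kappa(p^s)\,d\nu(s).$$

This is the probability that two copies of $Z$ coincide when they share their residue modulo $d$ and are conditionally independent given that residue.

**Theorem 3.1** *For atomless $\mu$,*

$$C_n^*(\mu,d)\ge\frac{1+(n-1)\kappa}{n},\qquad\kappa=\kappa(\mu,d).$$

*For each $n$, $d$ and $\kappa\in(0,1]$, equality holds for the uniform distribution on an interval of length $d/\kappa$.*

**Example 3.2** For the standard normal distribution and $d=1$, one has $\kappa\approx0.282$. For $n=2,3,4,5$ the theorem gives $0.641$, $0.521$, $0.461$, $0.425$, whereas the Lévy concentration bound of [1] gives $0.618$, $0.500$, $0.448$, $0.421$. For large $n$ the latter bound is the better one.

The following notation is used in the rest of the paper. Fix $p$, and write $h=h(p)$ and $e=1-C(p)$, so that $h=1-e-e/(n-1)$. Put

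$$F_j=\sum_{l\le j}p_l,\qquad M_j=\frac{F_{j-1}+F_j-1}{2},\qquad a_j=F_j(1-F_j).$$

Then

$$a_{j-1}-a_j=2p_jM_j.\tag{2}$$

Let $G$ be the least concave function on $[-\frac12,\frac12]$ with $G(M_j)\ge p_j$ for all $j\in\mathbb Z$. Its graph is a polygon whose vertices, including $(\pm\frac12,0)$, are among the points $(M_j,p_j)$. The function

$$g=1-e-G$$

is convex, and it is nonnegative by Proposition 2.2.

The key lemma is proved by randomizing the thresholds of a monotone rule in the sense of Karlin and Rubin [6].

**Lemma 3.3** *The interval $[-e/2,e/2]$ can be divided into $n-1$ consecutive, possibly degenerate, intervals whose lengths $\delta_i$ and midpoints $y_i$ satisfy $g(y_i)\ge\delta_i$.*

**Proof:** Consider any division $-e/2=z_0\le\dots\le z_{n-1}=e/2$, and put $\eta_i=g(y_i)-\delta_i$. We first show that $\eta_1,\dots,\eta_{n-1}$ cannot all be negative.

Choose a random index $J_i$, supported on at most two adjacent vertices of $G$, such that $EM_{J_i}=y_i$ and $Ep_{J_i}=G(y_i)$. The laws of these indices increase stochastically with $i$, so they can be coupled with $J_1\le\dots\le J_{n-1}$, independently of the observation $X$. Put $J_0=-\infty$ and $J_n=\infty$, and accept the $i$-th hypothesis when

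$$J_{i-1}+i-2<X\le J_i+i-1.$$

Under that hypothesis $X=Y+i-1$, where $Y$ has law $p$, and the decision is correct exactly when $J_{i-1}\le Y\le J_i$. For $1\le i\le n-1$,

$$P(Y<J_i)=\tfrac12+y_i-\tfrac12G(y_i)=\tfrac e2+z_i+\tfrac12\eta_i,$$

$$P(Y>J_i)=\tfrac12-y_i-\tfrac12G(y_i)=\tfrac e2-z_{i-1}+\tfrac12\eta_i.$$

With $\eta_0=\eta_n=0$, the $i$-th risk is therefore $e+\frac12(\eta_{i-1}+\eta_i)$. If $\eta_1,\dots,\eta_{n-1}$ were all negative, every risk would be below the minimax risk $e$, which is impossible.

Now call an interval *good* if $g$ at its midpoint is at least its length. Degenerate intervals are good. Starting from $z_0=-e/2$, let $z_i$ be the largest $z\in[z_{i-1},e/2]$ for which $[z_{i-1},z]$ is good. It suffices to show that $z_{n-1}=e/2$.

Suppose not, and put $z'_{n-1}=e/2$. Then $[z_{n-2},z'_{n-1}]$ is not good. For $i=n-2,\dots,1$ in turn, choose $z_i'\in(z_i,z'_{i+1})$ so close to $z_i$ that $[z_i',z'_{i+1}]$ is still not good. By the maximality of $z_i$, the interval $[z_{i-1},z_i']$ is not good either, so the construction continues. With $z_0'=z_0$ we obtain a division having no good interval, contrary to the first part. □

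Let $U$ be uniform on $[-e/2,e/2]$, with $U=0$ if $e=0$.

**Lemma 3.4** *Let $M$ be a random variable in $[-\frac12,\frac12]$ with mean zero. Suppose that*

$$E(M-t)^+\ge E(U-t)^+\quad\text{whenever }t=M_j\text{ and }p_j>0.\tag{3}$$

*Then $EG(M)\le h$.*

**Proof:** The function $G$ is an affine function minus a nonnegative combination of the functions $(y-M_j)^+$ with $p_j>0$. Hence $EG(M)\le EG(U)$. If $e=0$, this is at most $1=h$. Otherwise, convexity and Lemma 3.3 give

$$e\,Eg(U)\ge\sum_i\delta_ig(y_i)\ge\sum_i\delta_i^2\ge\frac{e^2}{n-1},$$

so that $EG(U)\le1-e-e/(n-1)=h$. □

**Proof of Theorem 3.1** Let $M$ take the value $M_j$ with probability $p_j$. By (2), $EM=0$. We verify (3) for $t=M_j\ge0$. The case $t<0$ follows by reflecting $p$, since $E(M-t)^+-E(t-M)^+=-t$ and likewise for $U$.

If $t\ge e/2$, there is nothing to prove. Otherwise put

$$q=1-p_j,\qquad v=1-F_j,\qquad r=e/q,\qquad x=2t/q.\tag{4}$$

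Then $0\le x<r\le1$ and $v=q/2-t=q(1-x)/2$. Also $E(U-t)^+=q(r-x)^2/(8r)$, which gives

$$\frac{v^2}{2q}-E(U-t)^+=\frac q8(1-r)\Big(1-\frac{x^2}{r}\Big)\ge0.\tag{5}$$

On the other hand, by (2) and $v\le q$,

$$E(M-t)^+=\frac{v(1-v)}2-tv=\frac{v(p_j+v)}{2}\ge\frac{v^2}{2q}.$$

Thus (3) holds, and Lemma 3.4 yields

$$h(p)\ge\sum_jp_jG(M_j)\ge\kappa(p).\tag{6}$$

The inequality of the theorem now follows from Lemma 2.3.

Finally, let $\mu$ be uniform on an interval of length $\ell\ge d$. Then $p^s$ is uniform on some number $N_s$ of points and $\nu$ has density $N_s/\ell$, so $\kappa=d/\ell$. Every partition satisfies $\sum_i\mu_i(A_i)\le(\ell+(n-1)d)/\ell$. Hence equality holds. □

**Remark 3.5** Inequality (6) is a lower bound for the sum of a max-convolution. For $n=2$, the weighted Prékopa–Leindler inequality of Green, Matolcsi, Ruzsa, Shakan and Zhelezov [3], applied with one factor a point mass, gives $C(p)\ge\sqrt{\kappa(p)}$. In this special case (6) improves the bound to $(1+\kappa(p))/2$.

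## 4 Distributions with given variance

**Theorem 4.1** *Let $\mu$ be atomless with variance $\sigma^2$. Then*

$$h_n(\mu,d)\ge1-\frac{2\sigma^2}{d^2}\tag{7}$$

*and*

$$h_n(\mu,d)\ge\sqrt{\frac{108}{125}}\;\frac{d}{\sqrt{d^2+12\sigma^2}}.\tag{8}$$

*The bound (7) is best possible for every $n$ and every $0<\sigma\le d/2$. Moreover, $K_n<1$ for all $n\ge5$, and $K_n\to\sqrt{108/125}$ as $n\to\infty$.*

Inequality (7) says that the minimax risk is at most $2(1-1/n)\sigma^2/d^2$.

**Proof:** If $Y$ and $Y'$ are independent with law $p$, then

$$1-\kappa(p)=P(Y\ne Y')\le E(Y-Y')^2=2\sigma^2(p).\tag{9}$$

Proposition 2.4(i), applied to the histogram, gives

$$\kappa(p)\ge\sqrt{108/125}\,\big(1+12\sigma^2(p)\big)^{-1/2}.$$

Both lower bounds for $\kappa(p)$ are convex and decreasing in $\sigma^2(p)$. So (7) and (8) follow from Theorem 3.1, Lemma 2.3 and Jensen's inequality. The remaining claims are shown by the next two examples. □

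**Example 4.2** Let $L$ be the piecewise linear function with nodes

$$L\big((m^2-1)/12\big)=1/m,\qquad m=1,2,\dots$$

Let $Y$ be a mixture of the uniform distributions on $m$ and on $m+1$ points at unit spacing, both centered at 0. Any variance can be obtained in this way. Let $\mu$ be the law of $dY$ plus an independent uniform variable on $(0,\varepsilon)$, where $\varepsilon<d/2$.

Each $p^s$ is uniform on $m$ or $m+1$ consecutive points. The uniform prior in Lemma 2.3, together with Theorem 3.1, therefore gives $h_n(\mu,d)=L(\operatorname{Var}Y)$. Letting $\varepsilon\to0$ shows that the infimum of $h_n$ over atomless distributions of variance $\sigma^2$ is at most $L(\sigma^2/d^2)$.

For $\sigma\le d/2$ this value is $1-2\sigma^2/d^2$, so (7) is best possible. The nodes of $L$ show that $K_n\le1$ for all $n$.

**Example 4.3** Fix $n$ and a distribution $\mu$ as in Lemma 2.5, put $I(u)=f(F^{-1}(u))$, and let $d\to0$. Since $C_n^*\ge1/n$, that lemma gives $u_i-u_{i-1}\ge1/n-O(d)$ for all $i$. Hence $u_i\to i/n$, and $D(u_i)/d\to I(i/n)$ for $0<i<n$. Summing the inequalities of the lemma gives $(n-1)h_n\le\sum_{i=1}^{n-1}D(u_i)$, and therefore

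$$K_n\le\frac{\sqrt{12}\,\sigma_\mu}{n-1}\sum_{i=1}^{n-1}I(i/n).\tag{10}$$

For $f(x)=\frac34(1-x^2)^+$, the right side tends to $\sqrt{12}\,\sigma_\mu\int f^2=\sqrt{108/125}$ as $n\to\infty$. With (8), this determines $\lim K_n$.

Next take $f(x)=e^{-\varepsilon|x|}$ on the symmetric interval over which it integrates to 1. Then

$$I(u)=1-\varepsilon|u-\tfrac12|,\qquad F^{-1}(\tfrac12+y)=y+\tfrac\varepsilon2y|y|+O(\varepsilon^2),$$

so $\sqrt{12}\,\sigma_\mu=1+\frac3{16}\varepsilon+O(\varepsilon^2)$. The average of $|i/n-\frac12|$ over $0<i<n$ equals $\frac{n-1}{4n}$ for odd $n$ and $\frac{n-2}{4(n-1)}$ for even $n$. For $n\ge5$ it is at least $\frac15$, which exceeds $\frac3{16}$. Taking $\varepsilon$ small in (10) gives $K_n<1$.

**Example 4.4** The table gives bounds on the infimum of $C_n^*$ when $\sigma=d$. The middle row uses Theorem 5.1 for $n\le4$.

| | $n=2$ | $n=3$ | $n=4$ | $n=5$ |
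|---|---|---|---|---|
| Lower bound of [1] | 0.583 | 0.450 | 0.386 | 0.350 |
| New lower bound | 0.638 | 0.518 | 0.458 | 0.406 |
| Upper bound of Example 4.2 | 0.643 | 0.524 | 0.465 | 0.429 |

**Remark 4.5** Lévy's inequality states that the Lévy $d$-concentration $\lambda$ of an atomless $\mu$ is at least $L(\sigma^2/d^2)$. By Lemma 3.6 of [1], some partition has $\sum_i\mu_i(A_i)=1+(n-1)\lambda$. Thus for the *average* risk, the distributions of Example 4.2 are extremal for every $n$, in the limit $\varepsilon\to0$. The change at $n=5$ belongs to the minimax criterion.

## 5 At most four hypotheses

**Theorem 5.1** *Let $n\le4$, and let $\mu$ be atomless with variance $\sigma^2$. Then*

$$C_n^*(\mu,d)\ge\frac1n+\frac{n-1}{n}\cdot\frac{d}{\sqrt{d^2+12\sigma^2}}.$$

*The bound is best possible whenever $\sqrt{1+12\sigma^2/d^2}$ is an integer.*

The proof applies Lemma 3.4 to a discrete version of the weight $6u(1-u)$. Put

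$$b_j=3(a_{j-1}+a_j),\qquad S(u)=3u^2-2u^3.$$

The average of $6u(1-u)$ over $[F_{j-1},F_j]$ is $b_j+p_j^2$. Hence

$$p_j(b_j+p_j^2)=S(F_j)-S(F_{j-1}).\tag{11}$$

Also, by (2),

$$p_jb_jM_j=\tfrac32(a_{j-1}^2-a_j^2).\tag{12}$$

**Lemma 5.2** *If $n\le4$ and $\max_jp_j\le\frac34$, then $\sum_jp_jb_j(h-p_j)\ge0$.*

**Proof:** By (11), $T:=\sum_lp_lb_l=1-\sum_lp_l^3>0$. Let $M$ take the value $M_l$ with probability $p_lb_l/T$. By (12), $EM=0$. Since $G(M_l)\ge p_l$, it is enough by Lemma 3.4 to verify (3). As before, we may assume $0\le t=M_j<e/2$, and we use the notation (4).

Let $N=1+p_j+p_j^2$ and $\beta=q^2/(4N)\le\frac14$. From (11), (12) and $t=q/2-v$,

$$T\,E(M-t)^+\ge\tfrac32v^2(1-v)^2-tS(v)=\frac{v^2}{2}\big(N-(q-v)^2\big).$$

Since $T\le1-p_j^3=qN$, it follows that

$$E(M-t)^+\ge\frac{v^2}{2q}-\frac q8\,\beta(1-x^2)^2.$$

In view of (5), it remains to show that

$$(1-r)\Big(1-\frac{x^2}{r}\Big)-\beta(1-x^2)^2\ge0,\qquad0\le x\le r.$$

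The left side is concave in $x^2$, so only the endpoints need checking. At $x=r$ it equals $(1-r)^2\big(1-\beta(1+r)^2\big)\ge0$.

At $x=0$ we need $1-r\ge\beta$. Since $n\le4$, Proposition 2.2 gives $1-e\ge(1+q+q^2+q^3)^{-1}$, and hence

$$1-r\ge\frac{q^3}{1+q+q^2+q^3}.$$

Because $p_j\le\frac34$, the denominator is at most $1+3q=4-3p_j\le4(1-p_j^3)=4qN$. Thus $1-r\ge\beta$. □

**Proof of Theorem 5.1** Sharpness follows from Example 4.2. For the inequality, by Lemma 2.3 and Jensen's inequality it suffices to prove

$$h\ge\big(1+12\sigma^2(p)\big)^{-1/2}.\tag{13}$$

*Case 1, $h\ge\frac12$.* If $\sigma^2(p)\ge\frac14$, then (13) is immediate. Otherwise it follows from (6) and (9), since $1-2z\ge(1+12z)^{-1/2}$ on $[0,\frac14]$ by convexity.

*Case 2, $h<\frac12$.* Now $p_j\le C(p)\le(1+h)/2<\frac34$ for all $j$. With $u=F_{j-1}$ and $v=1-F_j$,

$$b_j=3u(1-u)+3v(1-v)\ge3p_j(u+v)=3p_j(1-p_j)\ge hp_j.$$

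Let $W=\sum_j(b_j+p_j^2)$. By (11), $hW-1=\sum_j(h-p_j)(b_j+p_j^2)$. Multiplying by $h$ and rearranging each term gives

$$h(hW-1)=\sum_jp_jb_j(h-p_j)+h^2\sum_jp_j(h-p_j)+\sum_j(h-p_j)^2(b_j-hp_j).$$

The first sum is nonnegative by Lemma 5.2, the second by (6), and the third term by term. Since $h>0$ by (6), we obtain $hW\ge1$.

Finally, $W=6\int F(1-F)\,dx$, where $F$ is the distribution function of the histogram of $p$. Proposition 2.4(ii) gives $W\le\sqrt{1+12\sigma^2(p)}$, and (13) follows. □

## 6 Many hypotheses

In this section $d=1/n$, so the locations fill an interval of length about 1. For $0<\varphi<\pi/2$, put

$$R=\frac{\cos\varphi}{\varphi-\sin\varphi\cos\varphi},\qquad c=\frac1{2R(\sin\varphi-\varphi\cos\varphi)},$$

$$\tau^2=cR^3\Big(\sin\varphi-\tfrac13\sin^3\varphi-\varphi\cos\varphi\Big),$$

and define

$$f_\varphi(x)=c\Big(1-\frac{\cos\varphi}{\sqrt{1-x^2/R^2}}\Big)\quad\text{for }|x|\le R\sin\varphi,$$

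with $f_\varphi=0$ elsewhere. The substitution $x=R\sin\theta$ shows that

$$\int f_\varphi=1,\qquad\int x^2f_\varphi=\tau^2,\qquad\int\frac{f_\varphi}{c-f_\varphi}=1.\tag{14}$$

The standard deviation $\tau$ is continuous in $\varphi$. It tends to $\infty$ as $\varphi\to0$ and to $0$ as $\varphi\to\pi/2$, so every positive value occurs. After rescaling, $f_\varphi$ tends to a parabola in the first limit and to a uniform density in the second.

**Theorem 6.1** *Let $\mu_\varphi$ have density $f_\varphi$. Then*

$$\lim_{n\to\infty}\ n\inf\{C_n^*(\mu,1/n):\mu\text{ atomless},\ \sigma_\mu\le\tau\}\ =\ \lim_{n\to\infty}nC_n^*(\mu_\varphi,1/n)\ =\ c.$$

**Example 6.2** For $\varphi=\pi/3$, one has $\tau\approx0.349$ and $c\approx1.794$. The uniform distribution of the same variance gives the limit $1.827$, and (8) gives the lower bound $1.768$.

The lower bound in the theorem comes from a second use of Lemma 3.3.

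**Lemma 6.3** *Let $C=C(p)$ and $\varepsilon>0$. Then*

$$\sum_j\frac{p_j}{(1+\varepsilon)C-p_j}\le n+\frac5\varepsilon.$$

**Proof:** The function $\psi=1/(g+\varepsilon C)$ is unimodal with values in $(0,1/(\varepsilon C)]$, so its total variation is at most $2/(\varepsilon C)$. A Riemann sum for $\psi$ with mesh at most $C$ therefore differs from the corresponding integral by at most $2/\varepsilon$.

The $M_j$ are the midpoints of a division of $[-\frac12,\frac12]$ into intervals of lengths $p_j\le C$. The intervals of Lemma 3.3 have lengths $\delta_i\le g(y_i)\le C$. They cover $[-\frac12,\frac12]$ except for a set of length $C$, over which the integral of $\psi$ is at most $1/\varepsilon$. Hence

$$\sum_j\frac{p_j}{(1+\varepsilon)C-p_j}\le\sum_jp_j\psi(M_j)\le\sum_i\delta_i\psi(y_i)+\frac5\varepsilon\le n-1+\frac5\varepsilon.\qquad\square$$

**Proof of Theorem 6.1** Put $\gamma(x)=(1-x^2/R^2)/\cos^2\varphi$. Let $\omega=(\sqrt\gamma-1)^2$ where $\gamma\ge1$ and $\omega=0$ elsewhere, and let $\Omega=\int\omega$. For all $x$ and all $t\in[0,1)$,

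$$\frac t{1-t}\ge\gamma(x)\,t-\omega(x).\tag{15}$$

This is clear if $\gamma\le1$, and otherwise it is the inequality $(1-t)^{-1}+\gamma(1-t)\ge2\sqrt\gamma$. Equality holds for $t=f_\varphi(x)/c$. Integrating that equality and using (14) gives

$$c\,(1+\Omega)=\gamma(\tau).\tag{16}$$

Now let $\varepsilon=n^{-1/2}$. Let $k$ be the histogram of $p$, centered and rescaled so that it has height $np_j$ on cells of length $1/n$. Apply (15) with $t=k(x)/\big((1+\varepsilon)nC(p)\big)$ and integrate. By Lemma 6.3 the left side integrates to at most $1+5\varepsilon$, so

$$(1+\varepsilon)(1+5\varepsilon+\Omega)\,nC(p)\ge\frac1{\cos^2\varphi}\Big(1-\frac{\sigma^2(p)+1/12}{n^2R^2}\Big).$$

The right side is affine and decreasing in $\sigma^2(p)$. By Lemma 2.3 and (16), it follows that $nC_n^*(\mu,1/n)\ge c-O(n^{-1/2})$, uniformly over atomless $\mu$ with $\sigma_\mu\le\tau$.

For the upper bound, suppose that $nC_n^*(\mu_\varphi,1/n)\ge c'>c$ for infinitely many $n$. The density $f_\varphi$ is concave on its support, so Lemma 2.5 applies. It is also uniformly continuous on $\mathbb R$, so $nD(u)\to I(u)=f_\varphi(F^{-1}(u))$ uniformly on $[0,1]$. For those $n$, uniformly in $i$,

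$$u_i-u_{i-1}\ge\frac{c'-I(u_i)-o(1)}{n}.$$

The right side is positive for large $n$, since $I<c$. Integrate $1/(c'-I)$ over the interval of this length that ends at $u_i$. By the uniform continuity of $I$,

$$\int_{u_{i-1}}^{u_i}\frac{du}{c'-I(u)}\ge\frac{1-o(1)}{n}.$$

Summing over $i$ and letting $n\to\infty$ gives $\int_0^1du/(c'-I)\ge1$. But (14) says that $\int_0^1du/(c-I)=1$, which contradicts $c'>c$. □

**Remark 6.4** The lower bounds in this paper hold for distributions with atoms as well, provided randomized rules are allowed, because the minimax risk is then $1-\min_wV(w,\mu)$.

**Remark 6.5** Two quantities are left undetermined. One is the exact value of $K_n$ for finite $n\ge5$. The other is the infimum of $h_n$ for $n\le4$ and $\sigma>d/2$ between the sharp values of Theorem 5.1. It lies between $(1+12\sigma^2/d^2)^{-1/2}$ and $L(\sigma^2/d^2)$, whose ratio is $1+O(d^2/\sigma^2)$.
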